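# Learning from Disagreement: Faster Cumulative Regret in the Game of Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) accepts two reports when they are close enough, and a rational adversary who controls one report balances the chance of acceptance against the error it causes. A DC that does not know the adversary's utility must learn its acceptance threshold while operating. The best known regret bound is $\tilde O(T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension. It is achieved by a policy that uses only the accept/reject decisions.

In this paper, we improve this bound by using the distance between the reports, which the DC already computes. Consider log-concave honest noise with a hard edge, such as uniform or truncated Gaussian noise, and thresholds above $8/3$. Our policy has regret
$$O\Big(T^{\frac{d_z}{d_z+1}}+\big(\tfrac{\Delta}{M}\ln T\big)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}\Big),$$
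where $\Delta\ll M$ are the ranges of the honest noise and the data, and the first term is $\ln T$ if $d_z=0$. The second term is absent in the midpoint model, which gives the limiting trade-off as $M\to\infty$. In that model, we prove that the rate is minimax optimal and that the constant $8/3$ cannot be lowered. We also prove that no policy based on acceptance alone can improve the earlier exponent.

## I. Introduction

Error-correcting codes protect data only if honest nodes outnumber adversarial ones by a sufficient margin. Open decentralized platforms cannot guarantee such a margin. They do, however, pay for accepted contributions, so an adversary has a reason to keep the system running. The game of coding [2] turns this incentive into a reliability guarantee. The framework has been extended to many nodes [3], to vectors [4], and to input-dependent attacks [5].

In the two-node game, an honest node and an adversarial node report noisy copies of a value $\mathbf u$. The DC commits to a threshold $\eta$ and accepts if the reports differ by at most $\eta\Delta$. The adversary sees $\eta$ and then selects its noise distribution. Both players value acceptance, but they have opposite interests in the estimation error.

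The case of an unknown adversarial utility was introduced in [6], where only the final threshold is evaluated. Akbari Nodehi, Moradi, and Maddah-Ali [1] then studied cumulative regret. They estimate the acceptance probability from the accept/reject decisions, convert it into a utility, and apply the zooming algorithm of [7]. Their main theorem gives
$$\mathsf{Reg}_T=O\Big((C_z\bar\ell^{2}\ln^2T)^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}\Big).\tag{1}$$

This is the usual exponent for metric bandits. Recent work improves it when the set of maximizers has large dimension [9], and tracks the sub-Gaussian noise level explicitly [10]. Neither refinement lowers it for a unique maximizer and a constant noise level. The work closest to ours is that of Kleinberg, Slivkins, and Upfal [7, Sec. 4], [8, Sec. 4.4]. They obtain smaller exponents when each reward equals its mean plus noise of a fixed, known, non-smooth shape. In particular, they show that a confidence radius of order $1/n$ gives the exponent $d_z/(d_z+1)$, up to logarithms.

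Our starting point is that the DC observes the *disagreement* $|\mathbf y_1-\mathbf y_2|$, of which the acceptance decision keeps a single bit. The results on known noise do not apply directly, because the adversary chooses the shape of this observation. We show that rationality almost fixes the shape: under a concavity condition, the noise magnitude of every best response lies in an interval of relative length $O(\Delta/M)$. The extreme disagreements locate this interval at rate $1/n$. Inside it the distribution remains unknown, and we handle it with an unbiased statistic whose variance is at most proportional to the length of the interval.

This paper makes three contributions. First, we give a policy whose regret is controlled by the spread of the best responses, and whose bound is never of larger order than (1). Second, we bound this spread for all adversarial utilities, including under the exact MMSE at finite $M$. Third, we prove lower bounds within the game of coding. They show that the new exponent is optimal, that it requires the reports, and that it requires concavity. For the instance simulated in [1], the guarantee improves from $\tilde O(T^{3/5})$ to $O(T^{1/3})$.

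Sections II and III give the model and the background. Section IV states the results, and Sections V–VII prove them. Section VIII treats the instance of [1].

## II. Problem Formulation

We use the model of [1] and rescale so that $\Delta=1$. Thus $M\ge1$ stands for $M/\Delta$. Let $\mathbf u\sim\mathrm{Unif}[-M,M]$. The reports are $\mathbf u+\mathbf n_h$ and $\mathbf u+\mathbf n_a$, where $\mathbf u,\mathbf n_h,\mathbf n_a$ are independent. The honest noise $\mathbf n_h$ has a known symmetric density $f$ supported in $[-1,1]$. The adversary chooses the law $g$ of $\mathbf n_a$, and atoms are allowed, as in [2], [3]. Define
$$R\triangleq|\mathbf n_a|,\qquad V\triangleq\tfrac12(\mathbf n_a+\mathbf n_h),\qquad Y\triangleq\mathbf u+V,\qquad W\triangleq|\mathbf n_a-\mathbf n_h|.$$
The DC sees the unordered pair of reports, or equivalently their midpoint $Y$ and their disagreement $W$.

The DC chooses $\eta\in\Lambda\triangleq[\eta_{\min},\eta_{\max}]$, where $2\le\eta_{\min}<\eta_{\max}$, and accepts on the event $\mathcal A_\eta\triangleq\{W\le\eta\}$. Let $\mathsf{PA}(g,\eta)\triangleq\Pr(\mathcal A_\eta)$. We treat both error measures used in the literature, and distinguish them by a parameter $\tau$.

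- **MMSE model** [1], [2]: $\mathsf{Err}(g,\eta)\triangleq\min_{\mathsf{est}}\mathbb E[(\mathbf u-\mathsf{est}(Y,W))^2\mid\mathcal A_\eta]$, and $\tau\triangleq1/M$.
- **Midpoint model** [3]: $\mathsf{Err}(g,\eta)\triangleq\mathbb E[(\mathbf u-Y)^2\mid\mathcal A_\eta]$, and $\tau\triangleq0$.

The DC's utility $\mathsf Q_{\mathsf{DC}}(\mathsf{Err},\mathsf{PA})$ is non-increasing in its first argument and non-decreasing in its second. The adversary's utility $\mathsf Q_{\mathsf{AD}}(\mathsf{Err},\mathsf{PA})$ is strictly increasing in both, and is unknown to the DC. Let $\mathcal B^\eta$ be the set of best responses to $\eta$ among laws with $\mathsf{PA}>0$. Let $\bar{\mathcal B}^\eta$ consist of those that are worst for the DC, and let $\mathsf U(\eta)$ be the resulting DC utility. As in [1], these sets are assumed to be nonempty.

In round $t$, the DC chooses $\eta_t$ based on all earlier reports, accepted or not. This is the history allowed in [1]. The myopic adversary chooses $g_t\in\bar{\mathcal B}^{\eta_t}$, and fresh variables are drawn. The choice of $g_t$ may depend on the past, but, as in [1], its acceptance probability is a fixed function $\alpha(\eta_t)$. With $\mathsf U^*\triangleq\sup_\Lambda\mathsf U$ and $\Gamma\triangleq\mathsf U^*-\mathsf U$, the regret is
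$$\mathsf{Reg}_T\triangleq\mathbb E\sum_{t=1}^T\Gamma(\eta_t).$$

## III. Preliminaries

Let $c_\eta(\alpha)\triangleq\sup\{\mathsf{Err}(g,\eta):\mathsf{PA}(g,\eta)\ge\alpha\}$. Since $\mathsf Q_{\mathsf{AD}}$ is strictly increasing, every best response lies on this curve [2]. Hence
$$\mathsf U(\eta)=F_\eta(\alpha(\eta)),\qquad F_\eta(\alpha)\triangleq\mathsf Q_{\mathsf{DC}}(c_\eta(\alpha),\alpha),\tag{2}$$
and the DC knows $F_\eta$. Following [2], define the even functions
$$k_\eta(z)\triangleq\Pr(|z-\mathbf n_h|\le\eta),\qquad \nu_\eta(z)\triangleq\mathbb E\big[(z+\mathbf n_h)^2\,\mathbb 1\{|z-\mathbf n_h|\le\eta\}\big].$$
Then $\mathsf{PA}=\mathbb E\,k_\eta(R)$. On $J_\eta\triangleq[\eta-1,\eta+1]$ we have $k_\eta(z)=\int_{z-\eta}^1f$. If $f$ is positive on $(-1,1)$, this restriction has an inverse $k_\eta^{-1}:[0,1]\to J_\eta$. Let $h_\eta\triangleq\nu_\eta\circ k_\eta^{-1}$, and let $h^*_\eta$ be its concave envelope.

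In the midpoint model, $c_\eta(\alpha)=h_\eta^*(\alpha)/(4\alpha)$, and this value is attained by a law with two or four atoms [2], [3]. In the MMSE model, the same formula holds up to $O(1/M)$ [2]. The experiments of [1] use this limiting curve and these atomic responses.

We call $s:\Lambda\to[0,2]$ a **spread bound** if, for every $\mathsf Q_{\mathsf{AD}}$, every $\eta$, and every $g\in\mathcal B^\eta$, almost surely
$$R\in J_\eta\quad\text{and}\quad\big|R-k_\eta^{-1}(\mathsf{PA}(g,\eta))\big|\le s(\eta).\tag{3}$$
A spread bound does not depend on the adversary's utility, so the DC may use it.

If $R\in J_\eta$, then $R\ge1$, and therefore
$$W=R+N,\qquad N\triangleq-\operatorname{sign}(\mathbf n_a)\,\mathbf n_h.\tag{4}$$
By the symmetry of $f$, the variable $N$ has density $f$ and is independent of $R$ and of the past.

## IV. Main Results

Assumptions A1–A4 are those of [1].

**A1.** $0\le\mathsf U\le1$.

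**A2.** $|\mathsf U(\eta)-\mathsf U(\eta')|\le\mathcal D(\eta,\eta')$ for a known metric $\mathcal D\le1$ on $\Lambda$.

**A3.** Every $F_\eta$ is $\ell$-Lipschitz on $[0,1]$. We write $\bar\ell\triangleq\max\{1,\ell\}$.

**A4.** For each $r\in(0,1]$, the set $\Lambda_r\triangleq\{\eta:r/2<\Gamma(\eta)\le r\}$ has a cover by at most $C_zr^{-d_z}$ sets of $\mathcal D$-diameter at most $r/8$. We take $C_z\ge1$.

We add an assumption on the honest noise.

**A5.** The density $f$ has finite total variation $f_2$ on $\mathbb R$, and $f\ge f_0>0$ on $(-1,1)$.

The Appendix shows that, in the midpoint model, A3 already implies A5 for bounded unimodal noise and an affine DC utility. Let $f_1\triangleq\sup f$, so that $1\le2f_1\le f_2$. On $J_\eta$,
$$f_0|z-z'|\le|k_\eta(z)-k_\eta(z')|\le f_1|z-z'|.\tag{5}$$
Set $B\triangleq1+\eta_{\max}/2$ and $K\triangleq20B^3f_2$. We make the standing assumption $\Delta\ll M$ precise by requiring $4K\tau<1$.

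Algorithm 1 uses the covering rule and the optimistic index of [7]. Each time it selects a threshold, it shrinks the radius of that threshold and calls Algorithm 2 for an estimate of matching accuracy. The constant $A$ and the functions $\psi_{v,\hat z}$ are constructed in Lemma 1. Neither algorithm needs $T$, $C_z$, or $d_z$.

> **Algorithm 1: Disagreement-Based Zooming**
>
> Phase $i=0,1,\dots$ lasts $H_i\triangleq2^{2^i}$ rounds and starts with no active threshold. Repeat the following steps until the phase ends, interrupting the last call if necessary.
>
> 1. If some $\eta\in\Lambda$ has $\mathcal D(\eta,v)>\rho(v)$ for all active $v$, activate one such $\eta$, with $\rho(\eta)\gets1$ and $\widehat{\mathsf U}(\eta)\gets0$.
> 2. Select an active $v$ that maximizes $\widehat{\mathsf U}(v)+2\rho(v)$.
> 3. Set $\rho(v)\gets\frac34\rho(v)$, and then $\widehat{\mathsf U}(v)\gets F_v\big(\mathrm{Estimate}(v,\rho(v)/\bar\ell,H_i^{-3})\big)$.

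> **Algorithm 2: $\mathrm{Estimate}(v,\epsilon,\delta)$**
>
> 1. Set $w\gets\max\{s(v),\epsilon/(3f_1)\}$.
> 2. Commit to $v$, at least once, until the largest and smallest disagreements in this call satisfy $W_{\max}-W_{\min}\ge2-4w$.
> 3. Let $\hat z$ be the projection of $(W_{\max}+W_{\min})/2$ onto $J_v$.
> 4. If $3f_1s(v)\le\epsilon$, return $k_v(\hat z)$.
> 5. Otherwise, commit to $v$ for $n=\lceil12A^2f_1s(v)\epsilon^{-2}\ln(2/\delta)\rceil$ more rounds and observe $W_1,\dots,W_n$. Return the projection onto $[0,1]$ of $k_v(\hat z)+\frac1n\sum_{t=1}^n\psi_{v,\hat z}(W_t)$.

Define
$$\mathsf R_T\triangleq\begin{cases}(C_z\bar\ell)^{\frac1{d_z+1}}\,T^{\frac{d_z}{d_z+1}},&d_z>0,\\ C_z\bar\ell\ln T,&d_z=0.\end{cases}$$

**Theorem 1.** *Assume A1–A5, and run Algorithm 1 with a spread bound $s$. For $\gamma\in(0,1]$, let $s_\gamma\triangleq\sup\{s(\eta):\Gamma(\eta)\le\gamma\}$. For all $T\ge2$ and all $\gamma\in(0,1]$,*
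$$\mathsf{Reg}_T=O\Big(\mathsf R_T+(C_z\bar\ell^2s_\gamma\ln T)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}+\mathbb 1\{\gamma<1\}\frac{C_z\bar\ell^2\ln T}{\gamma^{d_z+1}}\Big).\tag{6}$$
*The implied constant depends only on $f$ and $d_z$.*

The next theorem supplies the spread bound.

**Theorem 2.** *Assume A5, and let $\eta\in\Lambda$.*

*(a) Condition (3) always holds with $s(\eta)=2$.*

*(b) If $\tau=0$ and $h_\eta$ is strictly concave, it holds with $s(\eta)=0$.*

*(c) If $h_\eta$ is $\kappa$-strongly concave with $\kappa>0$, it holds with $s(\eta)=\min\{2,16K\tau/(\kappa f_0^2)\}$.*

*(d) If $f$ is log-concave, then $h_\eta$ is strictly concave for $\eta\ge8/3$. For $\eta>8/3$, it is strongly concave with $\kappa=4(\eta-8/3)/f_1$.*

For uniform noise, it was shown in [2] that $h_\eta$ is concave exactly when $\eta\ge8/3$. Part (d) shows that this is the worst log-concave case.

Even with $s\equiv2$ and $\gamma=1$, the bound (6) is at most of the order of (1) in the nontrivial range $T\ge C_z\bar\ell$. Substituting parts (c) and (d) into (6) gives the improvement.

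**Corollary 1.** *Assume A1–A5. If $f$ is log-concave and $\eta_{\min}>8/3$, then*
$$\mathsf{Reg}_T=O\Big(\mathsf R_T+(C_z\bar\ell^2\,\tau\ln T)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}\Big),\tag{7}$$
*with a constant depending only on $f$, $\Lambda$, and $d_z$. In particular, $\mathsf{Reg}_T=O(\mathsf R_T)$ in the midpoint model.*

*If $\eta_{\min}\le8/3$ but $\Gamma$ is bounded away from zero on $[\eta_{\min},\eta_0]$ for some $\eta_0>8/3$, then (7) holds with an additional $O(\ln T)$ term. The constants then also depend on $\eta_0$ and on this gap.*

We now turn to lower bounds.

**Theorem 3.** *Fix $\Lambda$, a density $f$ satisfying A5, and $d\ge0$. Let $\mathsf Q_{\mathsf{DC}}(m,\alpha)=\alpha$ and $\mathcal D(\eta,\eta')=\min\{1,|\eta-\eta'|^p\}$, where $p=1/\max\{1,d\}$. There are positive constants $\tau_0,T_0,C_z,c$, depending only on $\Lambda,f,d$, with the following property. For $\tau\le\tau_0$, $T\ge T_0$, and any possibly randomized policy, each bound below holds for some adversary satisfying A1–A4 with parameters $\ell=1$, $C_z$, and $d_z=d$.*

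*(a) If there is a spread bound $s\le T^{-1/(d+1)}$, then $\mathsf{Reg}_T\ge cT^{d/(d+1)}$ for $d>0$, and $\mathsf{Reg}_T\ge c\ln T$ for $d=0$.*

*(b) If the policy uses only the acceptance indicators, then $\mathsf{Reg}_T\ge cT^{(d+1)/(d+2)}$.*

*(c) If $\tau=0$ and $h_\eta$ is not concave for some $\eta\in\Lambda$, then $\mathsf{Reg}_T\ge cT^{(d+1)/(d+2)}$.*

In the midpoint model, the minimax regret is therefore $\Theta(T^{d_z/(d_z+1)})$, or $\Theta(\ln T)$ for $d_z=0$, when all $h_\eta$ are strictly concave. It is $\tilde\Theta(T^{(d_z+1)/(d_z+2)})$ when some $h_\eta$ is not concave. For uniform noise, these two cases are exactly $\eta_{\min}\ge8/3$ and $\eta_{\min}<8/3$.

In the MMSE model, (7) is optimal as long as $T^{1/(d_z+1)}\ln T$ is at most a small constant times $M$. For fixed $M$ and $T\to\infty$, the second term dominates. The gain over (1) is then a factor of order $(M\ln T)^{1/(d_z+2)}$ rather than a smaller exponent. We do not prove that this second term is necessary.

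## V. Proof of Theorem 1

We first construct the statistic in Step 5 of Algorithm 2. It is unbiased for every law of $R$ on $J_\eta$, and it is rarely nonzero when $R$ is close to $\hat z$.

**Lemma 1.** *There is $A\ge1$, depending only on $f$, such that for every $\eta$ and $\hat z\in J_\eta$ there is a Borel function $\psi=\psi_{\eta,\hat z}$ with $|\psi|\le A$, $\psi=0$ on $[\hat z-1,\hat z+1]$, and*
$$\mathbb E\,\psi(z+N)=k_\eta(z)-k_\eta(\hat z)\qquad\text{for all }z\in J_\eta.$$

*Proof.* By A5, there is a finite signed measure $\mu$ on $(0,2)$ such that $f(1-x)=\varphi_0+\mu((0,x])$ for almost every $x\in(0,2)$, where $\varphi_0=f(1^-)\ge f_0$. By dominated convergence, we can choose $\lambda>0$ with $\int e^{-\lambda x}|\mu|(dx)\le\varphi_0/2$. For each sign, consider the Volterra equation
$$\varphi_0\,\chi_\pm(y)+\int_{(0,y]}\chi_\pm(y-x)\,\mu(dx)=\mp f(\hat z\pm y-\eta),\qquad y\in[0,2].\tag{8}$$
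On bounded Borel functions with the norm $\sup_ye^{-\lambda y}|\chi(y)|$, the integral operator has norm at most $\varphi_0/2$. The Neumann series therefore gives a solution with $|\chi_\pm|\le A\triangleq2e^{2\lambda}f_1/f_0$.

Set $\psi(\hat z\pm(1+y))=\chi_\pm(y)$ for $y\in(0,2]$, and $\psi=0$ elsewhere. Let $z=\hat z\pm x\in J_\eta$ with $x\ge0$. The symmetry of $f$, followed by Fubini's theorem and (8), gives
$$\mathbb E\,\psi(z+N)=\int_0^x\chi_\pm(y)f(1-(x-y))\,dy=\mp\int_0^xf(\hat z\pm y-\eta)\,dy=k_\eta(z)-k_\eta(\hat z).\qquad\blacksquare$$

For uniform noise, $\psi(W)=\mathbb 1\{W<\hat z-1\}-\mathbb 1\{W>\hat z+1\}$, and the lemma is the unbiasedness of dithered quantization [11]. The next lemma combines it with the classical $1/n$ accuracy of extreme observations for a density with jumps [12].

**Lemma 2.** *Let $\epsilon,\delta\in(0,1)$. Conditionally on the past, $\mathrm{Estimate}(v,\epsilon,\delta)$ returns a value within $\epsilon$ of $\alpha(v)$ with probability at least $1-\delta$. Its expected duration is $O\big(\epsilon^{-1}+s(v)\epsilon^{-2}\ln(2/\delta)\big)$, with a constant depending only on $f$.*

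*Proof.* Write $s=s(v)$ and $z_0=k_v^{-1}(\alpha(v))$. By (3) and (4), each observation is $W_t=R_t+N_t$, with $|R_t-z_0|\le s\le w\le2$.

Step 2 has ended once some $N_t\ge1-w$ and some $N_{t'}\le-1+w$, because then $W_t-W_{t'}\ge2-2w-2s\ge2-4w$. Each of these two events has probability at least $f_0w$ in every round. Hence Step 2 takes at most $2/(f_0w)\le6f_1/(f_0\epsilon)$ rounds in expectation.

All observations lie within $1+s$ of $z_0$, and their final range is at least $2-4w$. Since $z_0\in J_v$, it follows that
$$|\hat z-z_0|\le s+2w\le3w.$$
If the call ends in Step 4, then (5) bounds its error by $3f_1w=\epsilon$.

Otherwise $w=s$ and $\epsilon<3f_1s$, so $|R_t-\hat z|\le4s$. By Lemma 1, the variables
$$\xi_t\triangleq k_v(\hat z)+\psi_{v,\hat z}(W_t)-\alpha(v)$$
of Step 5 are martingale differences bounded by $b=2A$. Given $R_t$, the probability that $|W_t-\hat z|>1$ is at most $f_1|R_t-\hat z|$. The conditional variances are thus at most $\sigma^2=4A^2f_1s$. Freedman's inequality [13] yields
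$$\Pr\Big(\Big|\sum_{t=1}^n\xi_t\Big|>n\epsilon\Big)\le2\exp\Big(-\frac{n\epsilon^2}{2\sigma^2+2b\epsilon/3}\Big)\le2\exp\Big(-\frac{n\epsilon^2}{12A^2f_1s}\Big)\le\delta.$$
The final projection cannot increase the error. Adding the durations of Steps 2 and 5 proves the lemma. $\blacksquare$

We now adapt the packing argument of [7]. Fix a phase $i$, and consider its first $n\triangleq\min\{H_i,T\}$ rounds. Say that an iteration of Algorithm 1 is *regular* if all earlier calls in the phase met their accuracy $\epsilon$. Regularity is determined before the iteration begins. There are at most $H_i$ calls, so by Lemma 2 the irregular iterations contribute at most $H_i\cdot H_i^{-3}\cdot H_i=1/H_i$ to the regret.

Consider Step 2 of a regular iteration. By A1, A3, and (2), all active thresholds satisfy $|\widehat{\mathsf U}-\mathsf U|\le\rho$. Since $\mathcal D\le1$, Step 1 ensures that every $\eta$ has an active $v'$ with $\mathcal D(\eta,v')\le\rho(v')$. By A2, the selected threshold $v$ satisfies
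$$\mathsf U(v)+3\rho(v)\ge\widehat{\mathsf U}(v)+2\rho(v)\ge\widehat{\mathsf U}(v')+2\rho(v')\ge\mathsf U(\eta).$$
Thus $\Gamma(v)\le3\rho(v)$ before the radius is multiplied by $3/4$. Consequently, throughout the regular iterations,
$$\rho(v)\ge\Gamma(v)/4\qquad\text{for every active }v.\tag{9}$$

By (9) and the activation rule, the thresholds of $\Lambda_r$ activated in regular iterations are more than $r/8$ apart. By A4, there are at most $C_zr^{-d_z}$ of them. At each one, the accuracies of the regular calls decrease geometrically and exceed $r/(8\bar\ell)$. We sum the conditional expected durations from Lemma 2 and use the tower property. The expected number of rounds spent in regular calls in $\Lambda_r$ is
$$O\Big(C_zr^{-d_z}\big(\bar\ell r^{-1}+\bar\ell^2s_rr^{-2}\ln H_i\big)\Big).$$
Each such round costs at most $r$. For any $r_0>0$, the regret of the regular iterations is therefore at most
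$$nr_0+O\Big(\sum_{r\in\{1,1/2,1/4,\dots\},\ r>r_0}\big(C_z\bar\ell\,r^{-d_z}+C_z\bar\ell^2s_r\,r^{-d_z-1}\ln H_i\big)\Big).$$

Use $s_r\le s_\gamma$ for $r\le\gamma$ and $s_r\le2$ otherwise, and take
$$r_0=\max\Big\{(C_z\bar\ell/n)^{\frac1{d_z+1}},\ (C_z\bar\ell^2s_\gamma\ln H_i/n)^{\frac1{d_z+2}}\Big\}.$$
The sums are geometric, except that for $d_z=0$ the first has at most $1+\log_2n$ equal terms. We obtain
$$O\Big(\mathsf R_n+(C_z\bar\ell^2s_\gamma\ln H_i)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}+\mathbb 1\{\gamma<1\}C_z\bar\ell^2\gamma^{-d_z-1}\ln H_i\Big).$$

Finally, $\ln H_i$ doubles from one phase to the next. Every completed phase has $H_i\le T$, and the last phase has $\ln H_i\le2\ln T$. Each term therefore sums geometrically over the phases. Since $\sum_i1/H_i<1$, this proves (6). $\blacksquare$

## VI. Proof of Theorem 2

Let $\Phi_\eta(g)\triangleq\mathsf{PA}(g,\eta)\,\mathsf{Err}(g,\eta)$, taken to be $0$ if $\mathsf{PA}=0$. In the midpoint model, $\Phi_\eta(g)=\frac14\mathbb E\,\nu_\eta(R)$. In the MMSE model, the DC can also exploit the boundary of $[-M,M]$. This effect was shown in [2] to have size $O(1/M)$. We need the stronger fact that it is $O(1/M)$-Lipschitz in the adversary's noise.

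**Lemma 3.** *Let $g,g'$ be laws on $[-2B,2B]$, with $g'$ symmetric. For $\eta,\eta'\in\Lambda$ and any coupling of their magnitudes $R,R'$,*
$$\Phi_\eta(g)-\Phi_{\eta'}(g')\le\tfrac14\mathbb E[\nu_\eta(R)-\nu_{\eta'}(R')]+K\tau\big(\mathbb E|R-R'|+|\eta-\eta'|\big).$$
*Moreover, $|\Phi_{\eta'}(g')-\frac14\mathbb E\,\nu_{\eta'}(R')|\le K\tau$.*

*Proof.* Only the MMSE model needs a proof. Note that $|V|\le1+W/2$. Under $g'$ and for $w\le\eta_{\max}$, the conditional law $\pi_w$ of $V$ given $W=w$ can thus be chosen symmetric and supported in $[-B,B]$. The optimal estimator against $g'$ is $Y-e(Y,W)$, where, with $0/0=0$,
$$e(y,w)=\frac{\int v\,\mathbb 1\{|y-v|\le M\}\,\pi_w(dv)}{\int\mathbb 1\{|y-v|\le M\}\,\pi_w(dv)}.$$
This function is odd in $y$ and bounded by $B$. It vanishes unless $y$ lies in $\mathcal E\triangleq\{y:\big||y|-M\big|\le B\}$, a set of length at most $4B$.

Given $\mathbf n_a=z$, the pair $(Y,z-\mathbf n_h)$ has density
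$$p_z(y,\omega)=\tfrac1{2M}\,\mathbb 1\{|y-z+\omega/2|\le M\}\,f(z-\omega).\tag{10}$$
Hence $\mathbb E[(V-e(Y,W))^2\mathbb 1_{\mathcal A_\eta}\mid\mathbf n_a=z]=\frac14\nu_\eta(z)+b(z,\eta)$, where
$$b(z,\eta)=\int_{-\eta}^{\eta}\int_{\mathcal E}G_z(y,\omega)\,p_z(y,\omega)\,dy\,d\omega,\qquad G_z=e(y,|\omega|)\big(e(y,|\omega|)-2z+\omega\big).$$
The function $b$ is even in $z$. For $|z|\le2B$, we have $|G_z|\le7B^2$ and $|\partial_zG_z|\le2B$. In particular, $|b|\le14B^3/M\le K\tau$.

To compare $z$ and $z'$, change in turn the factor $G_z$, the indicator in (10), and the factor $f$. The indicator changes on a set of $y$ of length at most $2|z-z'|$. The factor $f$ changes by at most $f_2|z-z'|$ in $L^1$. Since $B\ge2$ and $f_2\ge1$,
$$|b(z,\eta)-b(z',\eta)|\le\frac{8B^2+14B^2+28B^3f_2}{2M}|z-z'|\le K\tau|z-z'|.$$
Similarly, $|b(z,\eta)-b(z,\eta')|\le28B^3f_1|\eta-\eta'|/M\le K\tau|\eta-\eta'|$.

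This estimator is feasible against $g$ and optimal against $g'$. Therefore
$$\Phi_\eta(g)\le\mathbb E[\tfrac14\nu_\eta(R)+b(R,\eta)],\qquad\Phi_{\eta'}(g')=\mathbb E[\tfrac14\nu_{\eta'}(R')+b(R',\eta')].$$
Subtracting proves the lemma. $\blacksquare$

Let $g\in\mathcal B^\eta$. Then $g$ maximizes $\Phi_\eta$ among the laws with the same acceptance probability.

*Part (a).* Reports with $R\ge\eta+1$ are almost surely rejected. If this event had positive probability, conditioning on its complement would increase $\mathsf{PA}$ and preserve $\mathsf{Err}$. So $R<\eta+1$ almost surely.

Next, let $g'$ be the symmetric law with magnitude $R'=\max\{R,\eta-1\}$. It has the same $\mathsf{PA}$ as $g$. On $[0,\eta-1]$ we have $\nu_\eta(z)=z^2+\mathbb E\,\mathbf n_h^2$, so $\nu_\eta(R')-\nu_\eta(R)\ge R'-R$. By Lemma 3,
$$\Phi_\eta(g)-\Phi_\eta(g')\le(K\tau-\tfrac14)\,\mathbb E[R'-R].\tag{11}$$
The left side is nonnegative and $4K\tau<1$. Thus $R=R'\in J_\eta$ almost surely, which gives (a).

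*Parts (b) and (c).* Write the law of $R$ as a mixture in which a component $R_1$ has positive weight. Let $q=k_\eta(R_1)$, and replace this component by the constant $k_\eta^{-1}(\mathbb Eq)$. The resulting symmetric law has the same $\mathsf{PA}$ as $g$. Apply Lemma 3 and (5), and divide by the weight of the component:
$$h_\eta(\mathbb Eq)-\mathbb E\,h_\eta(q)\le\frac{4K\tau}{f_0}\sqrt{\operatorname{Var}q}.$$
In case (b), take $R_1=R$. Strict concavity forces $q$ to be constant, so $R=k_\eta^{-1}(\mathsf{PA})$.

In case (c), the left side is at least $\frac\kappa2\operatorname{Var}q$. Hence $\sqrt{\operatorname{Var}q}\le8K\tau/(\kappa f_0)$ for every component. Take two points $z,z'$ in the support of $R$, and choose components with equal mass in shrinking neighborhoods of them. Then $\sqrt{\operatorname{Var}q}$ tends to $|k_\eta(z)-k_\eta(z')|/2\ge f_0|z-z'|/2$. The support thus has diameter at most $16K\tau/(\kappa f_0^2)$. Its convex hull contains $k_\eta^{-1}(\mathsf{PA})$, which proves (c).

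*Part (d).* For $t\in(-1,1)$, let $q(t)=\int_t^1f$. Then $h_\eta(q(t))=\int_t^1(x+t+\eta)^2f(x)\,dx$. With $\phi(x)=f(x)/f(t)$, differentiation gives
$$D(t)\triangleq h_\eta'(q(t))=(2t+\eta)^2-2\int_t^1(x+t+\eta)\phi(x)\,dx.$$
Log-concavity makes $f$, and hence $D$, locally Lipschitz on $(-1,1)$. For almost every $t$, with $\lambda=f'(t)/f(t)$, we have $\phi(x)\le e^{\lambda(x-t)}$ and
$$D'(t)=6(2t+\eta)-2\int_t^1[1-\lambda(x-t)]\phi(x)\,dx+2\lambda(2t+\eta)\int_t^1\phi(x)\,dx.$$
Since $(1-y)e^y\le1$ for all real $y$, the first integrand is at most $1$.

If $t<0$, then $\lambda\ge0$ by symmetry and log-concavity. So
$$D'(t)\ge6(2t+\eta)-2(1-t)>6\eta-16.$$
If $t>0$, then $\lambda\le0$ and $\lambda\int_t^1\phi\ge-1$. So
$$D'(t)\ge4(2t+\eta)-2\ge4\eta-2.$$
For $\eta\ge8/3$, both cases give $D'>4(\eta-8/3)$ almost everywhere. As $q'=-f$ lies in $[-f_1,-f_0]$, part (d) follows. $\blacksquare$

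## VII. Proof of Theorem 3

Bandit lower bounds do not transfer automatically, since a single utility $\mathsf Q_{\mathsf{AD}}$ must generate the responses at all thresholds. We first show that any continuous acceptance profile can be generated in this way, in the spirit of revealed preference [14]. We then use the standard hidden-bump method [15].

Let $B_\eta\triangleq1+\eta/2$ and $P(\epsilon)\triangleq\Pr(\mathbf n_h>1-\epsilon)$. The next lemma does not use A5.

**Lemma 4.** *Let $\epsilon\in(0,1]$ with $P(\epsilon)>0$. If $\mathsf{PA}(g,\eta)\ge4P(\epsilon)$, then $\mathsf{Err}(g,\eta)\le B_\eta^2-\epsilon$. The symmetric law with $R=\eta+1-\epsilon$ has $\mathsf{PA}=P(\epsilon)$, and under it $|V|\ge B_\eta-\epsilon$ on acceptance.*

*Proof.* On acceptance, $|V|\le|\mathbf n_h|+\eta/2$. In the first claim, at least half of the accepted mass has $|\mathbf n_h|\le1-\epsilon$. Hence
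$$\mathsf{Err}\le\mathbb E[V^2\mid\mathcal A_\eta]\le\tfrac12B_\eta^2+\tfrac12(B_\eta-\epsilon)^2\le B_\eta^2-\epsilon.$$
In the second claim, acceptance is equivalent to $\operatorname{sign}(\mathbf n_a)\mathbf n_h\ge1-\epsilon$, which gives both statements. $\blacksquare$

Let $\Psi_\eta(\alpha)\triangleq\sup\{\Phi_\eta(g):\mathsf{PA}(g,\eta)=\alpha\}$. Mass with $R>\eta+1$ can be moved to $R=\eta+1$ without effect. By (11), it then suffices to consider symmetric laws with $R\in J_\eta$. These are parametrized by the law of $R-\eta$ on $[-1,1]$, which ranges over a weakly compact set. On this set $\mathsf{PA}$ is continuous, and by Lemma 3, $\Phi$ is jointly continuous in this law and $\eta$. The supremum is therefore attained by a symmetric law $g_{\eta,\alpha}$, which can be chosen measurably in $(\eta,\alpha)$.

**Lemma 5.** *For each $\alpha_1\in(0,1)$ there is $\tau_0>0$ such that the following holds when $\tau\le\tau_0$. For every continuous $a:\Lambda\to[\alpha_1,1)$, there is a strictly increasing $\mathsf Q_{\mathsf{AD}}$ such that, for every $\eta$, the set $\mathcal B^\eta$ consists exactly of the maximizers of $\Phi_\eta$ subject to $\mathsf{PA}=a(\eta)$.*

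*Proof.* Let $\bar c(\eta,\alpha)\triangleq\Psi_\eta(\alpha)/\alpha$. We first show that, for small $\tau$, it is strictly increasing in $\eta$ and strictly decreasing in $\alpha$ on $\Lambda\times[\alpha_1,1]$.

Shifting $R$ and $\eta$ by the same amount preserves $\mathsf{PA}$. For $t\in[-1,1]$, we have $t+\eta\ge1$ and $\int_t^1xf(x)\,dx\ge0$. Therefore
$$\partial_\eta[\nu_\eta(\eta+t)]=2\int_t^1(x+t+\eta)f(x)\,dx\in[2k_\eta(\eta+t),\,4B].$$
Apply Lemma 3 to a maximizer and its shift, in both directions. For $\eta<\eta'$, this gives
$$\frac\alpha2-2K\tau\le\frac{\Psi_{\eta'}(\alpha)-\Psi_\eta(\alpha)}{\eta'-\eta}\le B+2K\tau.$$
So $\bar c$ is strictly increasing and uniformly Lipschitz in $\eta$ once $4K\tau<\alpha_1$.

Next, $\Phi_\eta$ is an infimum of linear functions of $g$. Hence $\Psi_\eta$ is concave, with $\Psi_\eta(0)=0$. It follows that $\bar c(\eta,\cdot)$ is non-increasing, and continuous on $(0,1)$. If it took the same value at two points of $[\alpha_1,1]$, concavity would make it constant on $(0,\alpha_1]$. To exclude this, set $\epsilon_1=\alpha_1/(4f_1)$ and $\alpha_2=P(\epsilon_1/(4B))\in(0,\alpha_1)$. Lemmas 3 and 4 give
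$$\bar c(\eta,\alpha_1)\le B_\eta^2-\epsilon_1,\qquad\bar c(\eta,\alpha_2)\ge B_\eta^2-\epsilon_1/2-K\tau/\alpha_2.$$
These values differ once $K\tau<\alpha_2\epsilon_1/2$.

Extend $\bar c$ to $\mathbb R^2$ by
$$\bar c(\xi,\alpha)=\bar c(\xi^\circ,\alpha^\circ)+(\xi-\xi^\circ)-(\alpha-\alpha^\circ),$$
where $(\xi^\circ,\alpha^\circ)$ is the projection of $(\xi,\alpha)$ onto $\Lambda\times[\alpha_1,1]$. The equation $\bar c(\theta,\alpha)=m$ has a unique solution $\theta(m,\alpha)$, which is strictly increasing in both arguments.

For $\xi\in\Lambda$, let $x_\xi\triangleq(\bar c(\xi,a(\xi)),a(\xi))$. This curve is continuous, and $\theta(x_\xi)=\xi$. For $x\in\mathbb R^2$, define
$$\zeta(x)\triangleq\max\{\xi\in\Lambda:x\ge x_\xi\text{ coordinatewise}\},\qquad\mathsf Q_{\mathsf{AD}}(x)\triangleq\zeta(x)+\arctan\theta(x),$$
where $\max\emptyset=0$. The set in the definition of $\zeta$ is closed, and $\zeta$ is non-decreasing. Thus $\mathsf Q_{\mathsf{AD}}$ is well defined and strictly increasing.

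Let $x=(m,\alpha)$ be achievable against $\eta$. If $\alpha<\alpha_1$, then $\zeta(x)=0$, and $\mathsf Q_{\mathsf{AD}}(x)<\pi/2<\eta$. If $\alpha\ge\alpha_1$, then $\theta(x)\le\eta$. Moreover, $x\ge x_\xi$ implies $\xi\le\theta(x)$, with equality only if $x=x_\xi$. Hence $\mathsf Q_{\mathsf{AD}}(x)\le\eta+\arctan\eta$, with equality exactly when $x=x_\eta$. This point is achieved by $g_{\eta,a(\eta)}$. $\blacksquare$

**Choice of parameters.** We choose a nondegenerate closed interval $I\subseteq\Lambda$, a level $\alpha_0$, and a width $0<\beta\le\min\{1,|I|\}/4$. In cases (a) and (b), take $I=\Lambda$ and $\alpha_0=1/2$.

In case (c), the functions $h$ and $h^*$ are jointly continuous. We can therefore arrange that $h^*_\eta>h_\eta$ on $[\alpha_0-2\beta,\alpha_0+2\beta]\subset(0,1)$ for all $\eta\in I$. For such $\eta$, let $(q_1,q_2)$ be the component of $\{h^*_\eta>h_\eta\}$ containing $\alpha_0$. On $[q_1,q_2]$, the envelope is the chord of $h_\eta$. For $|\alpha-\alpha_0|\le\beta$, we choose $g_{\eta,\alpha}$ to have $R=k_\eta^{-1}(q_2)$ with probability $(\alpha-q_1)/(q_2-q_1)$, and $R=k_\eta^{-1}(q_1)$ otherwise. This law attains $h_\eta^*(\alpha)/4$, so it is a maximizer.

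A *profile* is a continuous function $a:\Lambda\to[\alpha_0-\beta,\alpha_0+\beta]$. Its adversary has the utility given by Lemma 5 and plays $g_{\eta,a(\eta)}$. Then $\mathsf U=a$ and $F_\eta(\alpha)=\alpha$, so A1 and A3 hold. Below, $C$ denotes constants depending only on $\Lambda,f,d$.

**Information bound.** Let two profiles $a,a'$ agree outside $I$ and differ by at most $\epsilon$. Let $n$ be the expected number, under $a$, of the first $t$ rounds in which the two profiles differ at the chosen threshold. We claim that the laws of the history up to round $t$, including the policy's random seed, satisfy
$$\mathrm{TV}\le\begin{cases}Cn(\epsilon+T^{-1/(d+1)})&\text{in case (a)},\\ C\epsilon\sqrt n&\text{in cases (b) and (c)}.\end{cases}\tag{12}$$

In case (a), (10) gives $\|p_z-p_{z'}\|_1\le(1/M+f_2)|z-z'|$. Give the two adversarial noises the same sign. By (3) and (5), they then differ by at most $\epsilon/f_0+2T^{-1/(d+1)}$. Couple the two runs maximally, round by round, until they first differ. A union bound gives (12).

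In cases (b) and (c), the observation at $\eta\in I$ is obtained from a Bernoulli variable through a channel that does not depend on the profile. This variable is the acceptance indicator in (b), and the choice between the two magnitudes in (c). Its mean lies in $[\beta,1-\beta]$ and differs by at most $\epsilon/(4\beta)$ between the profiles. The Kullback–Leibler divergence is thus at most $C\epsilon^2$ in each round where the profiles differ. The chain rule and Pinsker's inequality give (12).

**The case $d>0$.** For a small constant $c_1>0$, let $\epsilon=c_1T^{-1/(d+1)}$ in case (a), and $\epsilon=c_1T^{-1/(d+2)}$ otherwise. Let $L=\lfloor|I|\epsilon^{-d}/2\rfloor$. For large $T$, we have $L\ge4$ and $\epsilon\le\beta$. Take an interval $I_0\subseteq I$ of length $2L\epsilon^{1/p}$, and split it into $L$ equal cells with centers $\xi_1,\dots,\xi_L$. Define
$$a_0(\eta)=\alpha_0-\tfrac12\min\{\beta,\mathcal D(\eta,I_0)\},\qquad a_j(\eta)=a_0(\eta)+\tfrac12\big(\epsilon-\mathcal D(\eta,\xi_j)\big)_+.$$

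Each $a_j$, $j\ge1$, satisfies A2. We check A4. If $d\ge1$, all of $\Lambda$ is covered by $Cr^{-d}$ sets of diameter $r/8$. If $d<1$, the gap function of $a_j$ has three kinds of pieces:

- At most four pieces have slope $\pm1/2$. Each meets $\Lambda_r$ in an interval of length at most $r$, and so needs a constant number of sets.
- The region with gap $(\epsilon+\beta)/2$ meets $\Lambda_r$ only if $r\ge\beta/2$. It also needs a constant number of sets.
- The part of $I_0$ with gap $\epsilon/2$ meets $\Lambda_r$ only if $\epsilon/2\le r<\epsilon$. It then needs at most $32L\le Cr^{-d}$ sets.

So A4 holds with $C_z$ independent of $T$ and $j$.

Let $T_j$ count the rounds in the interior of cell $j$. Under $a_0$, some $j$ has $\mathbb E\,T_j\le T/L$. For this $j$, the bound (12) is at most $Cc_1^d$ in case (a), and at most $Cc_1^{1+d/2}$ otherwise. Choose $c_1$ so that it is at most $1/4$. Then $\mathbb E\,T_j\le T/L+T/4\le T/2$ under $a_j$. Every other round has gap at least $\epsilon/2$. Thus $\mathsf{Reg}_T\ge\epsilon T/4$, as required.

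**The case $d=0$.** Let $I'$ be the middle half of $I$. For $\xi\in I'$, set $a_\xi(\eta)=\alpha_0-\frac12\min\{\beta,|\eta-\xi|\}$, with gap function $\Gamma_\xi$. These profiles agree outside $I$, and they satisfy A2 and A4 as above.

For $t\le c_1T$, let $\epsilon_t=c_1/t$ in case (a), and $\epsilon_t=c_1/\sqrt t$ otherwise. Suppose that $\xi,\xi+\epsilon_t\in I'$. For small $c_1\le\beta$, (12) shows that the laws of $\eta_t$ under $a_\xi$ and $a_{\xi+\epsilon_t}$ are within $1/2$ in total variation. Also, $\Gamma_\xi+\Gamma_{\xi+\epsilon_t}\ge\epsilon_t/2$ pointwise. Hence
$$\mathbb E_\xi\,\Gamma_\xi(\eta_t)+\mathbb E_{\xi+\epsilon_t}\,\Gamma_{\xi+\epsilon_t}(\eta_t)\ge\epsilon_t/4.$$
Integrate over $\xi$ and use $\epsilon_t\le|I'|/2$. The regret of round $t$, averaged over uniform $\xi\in I'$, is at least $\epsilon_t/16$. Summing over $t\le c_1T$ gives $\Omega(\ln T)$ in case (a), and $\Omega(\sqrt T)$ otherwise. Some $\xi$ has regret at least this average. $\blacksquare$

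## VIII. Numerical Example

We evaluate the bounds on the instance simulated in [1]. It has uniform honest noise, $\Lambda=[2,30]$, the curve $c_\eta(\alpha)=h_\eta^*(\alpha)/(4\alpha)$, and
$$\mathsf Q_{\mathsf{AD}}(m,\alpha)=\ln m+0.2\ln\alpha,\qquad\mathsf Q_{\mathsf{DC}}(m,\alpha)=-m+200\alpha.$$
Let $E=\eta+2$ and $S(x)=1-6x+\frac{28}3x^2$. Direct integration gives $h_\eta(\alpha)=\alpha E^2S(\alpha/E)$. On $(0,1/4]$, the function $x^{0.2}S(x)$ has a unique maximizer $x_0\approx0.03042$, the smaller root of $308x^2-108x+3$. Since $32x_0<1$, the best response for $\eta\ge8/3$ is $\alpha(\eta)=x_0E$.

The same holds for $\eta<8/3$. There, $h^*_\eta$ differs from $h_\eta$ only for $\alpha>(9\eta+4)/28$ [2]. In that range $4\alpha^{0.2}c_\eta(\alpha)/E^2\le S(11/56)<0.19$, whereas $\alpha=x_0E$ gives more than $0.5$. Therefore
$$\mathsf U(\eta)=200x_0(\eta+2)-\tfrac14S(x_0)(\eta+2)^2.$$

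This concave quadratic has maximum $44.79$ at $\eta\approx12.7$, in agreement with the values computed in [1]. After normalization, A1–A5 hold with a truncated, scaled Euclidean metric and $d_z=1/2$. The gap is bounded away from zero on $[2,3]$. Corollary 1 thus gives $\mathsf{Reg}_T=O(T^{1/3})$, whereas (1) gives $O(T^{3/5}\ln^{4/5}T)$.

## Appendix: Discussion of Assumption A5

A5 requires the honest density to jump at the ends of its support. We show that this hard edge is already implicit in A3 for the type of utility used in Section VIII.

Consider the midpoint model, and suppose that $1$ is the right endpoint of the support of $\mathbf n_h$. Let $\mathsf Q_{\mathsf{DC}}$ be affine, with a strictly negative coefficient on the error. By A3, $c_\eta$ is $L_c$-Lipschitz on $(0,1]$ for some $L_c$.

We have $c_\eta\le B_\eta^2$, so the second claim of Lemma 4 gives $c_\eta(0^+)=B_\eta^2$. The first claim gives $c_\eta(4P(\epsilon))\le B_\eta^2-\epsilon$ for small $\epsilon$. Consequently,
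$$\Pr(\mathbf n_h>1-\epsilon)\ge\frac{\epsilon}{4L_c}\qquad\text{for all small }\epsilon>0.$$
If $f$ is bounded and unimodal, it has finite total variation, and this inequality gives $f\ge f(1^-)\ge1/(4L_c)$ on $(-1,1)$. Thus A5 holds. Log-concave densities are bounded and unimodal, so in this setting A5 can be omitted from Corollary 1.
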